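# Throughput Maximization with Paths Fixed in Advance: A Threshold at One Half under Independent Demands

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study throughput maximization when each user must fix at most $W$ paths from a prescribed list before the traffic is known, and only the rates adapt afterwards. We assume that demands are independent, that paths have at most $d$ links, and that each available path can carry its user's whole demand. For arbitrary capacities, $(d/\varepsilon)^{O(d/\varepsilon)}$ paths per user secure a $1/2-\varepsilon$ fraction of the expected multipath optimum. The constant $1/2$ is the best that holds for all $d$: for some $d=O(\varepsilon^{-3})$, exceeding $1/2+\varepsilon$ can require a number of paths polynomial in the size of the network. The obstacle is the coexistence of very large users and very small links. If every demand is at most $\Gamma$ times the smallest capacity, then $(d\Gamma/\varepsilon)^{O(d)}$ paths secure a $1-\varepsilon$ fraction, and for large $d$ the polynomial dependence on $\Gamma$ cannot be avoided.**

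## I. Introduction

Networks choose paths and rates on different timescales. Paths are installed rarely, and only a few can be kept for each user. Rates are adjusted continually as users come and go. The resource pooling principle [2], [3] holds that rate adaptation over a few paths should make a network behave almost as if all paths were in use. Traffic engineering systems have been built on this expectation [4].

Bi, Tan and Tang [1] asked what performance is attainable with $W$ paths per user, and how to attain it. For throughput maximization they gave a bottleneck-weighted convex relaxation, an additive bound on its gap, and a distributed algorithm that uses random static prices. Related duality gap bounds appear in [5]. In these works the paths are optimized for one known traffic pattern, so they may have to change whenever the traffic does. We consider the same question when the paths must stay fixed.

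For adversarial demands this is semi-oblivious routing. There, logarithmically many paths give polylogarithmic congestion ratios for unit demands in undirected networks [6]. For independent random inputs, the closest results concern stochastic matching. A subgraph whose degree does not depend on the size of the graph preserves a $1-\varepsilon$ fraction of the expected maximum matching [7], [8], [9]. See also [10] for independent vertex arrivals and [11] for assignment problems. For integer packing problems in which each variable meets $d$ constraints, the non-adaptive guarantees of [12], [13] decay with $d$. Correlated inputs admit lower bounds based on Ruzsa–Szemerédi graphs [14], [15].

These results suggest that independence and short paths should be enough for near-perfect pooling with boundedly many paths. We show that they are not, and we determine how much can be guaranteed.

The paper makes three contributions. All assume independent demands, paths with at most $d$ links, and paths that can each carry their user's demand.

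- For arbitrary capacities and demand distributions, $(d/\varepsilon)^{O(d/\varepsilon)}$ fixed paths per user achieve $1/2-\varepsilon$ of the expected multipath throughput (Theorem 3). The ratio does not decay with $d$. The paths can be computed from link prices (Theorem 7).
- There are networks with prescribed path lists in which polynomially many fixed paths per user achieve at most $1/2+O(d^{-1/3})$ of that throughput (Theorem 8). This holds even against single-path routing chosen after the demands are seen. We know of no earlier lower bound that grows with the instance size for a linear objective, independent randomness and boundedly many constraints per variable.
- If all demands are at most $\Gamma$ times the smallest capacity, then $(d\Gamma/\varepsilon)^{O(d)}$ paths achieve $1-\varepsilon$ (Theorem 3). Thus, for small fixed $\varepsilon$ and large fixed $d$, the worst-case number of paths needed for near-perfect pooling is $\Gamma^{\Theta(1)}$ as $\Gamma\to\infty$.

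Section II gives the model, and Section III introduces a convex relaxation and its rounding. Section IV proves the throughput guarantees. Section V gives the algorithm, Section VI constructs the networks that lose half of their throughput, and Section VII concludes.

## II. Model and Notation

We follow the network model of [1]. There are $L$ links with positive capacities $c=(c_1,\dots,c_L)^T$ and $N$ users. User $i$ has $K^i$ available paths, given by the columns of an $L\times K^i$ zero-one matrix $R^i$. Let $R=(R^1\ \cdots\ R^N)$ and $K=\sum_iK^i$. The rate of user $i$ on its path $k$ is $x^i_k$. Logarithms are natural.

User $i$ has a random demand $b_i\ge0$, so its utility is $\min\{\|x^i\|_1,b_i\}$. For a realization $b$, the multipath problem is

$$\begin{aligned}\max\quad&\|x\|_1\\ \text{s.t.}\quad&Rx\le c,\quad x\ge0,\\&\|x^i\|_1\le b_i,\quad\forall i=1,\dots,N.\end{aligned}\tag{1}$$

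A *policy* is a measurable map that assigns to each $b$ a feasible solution $x(b)$ of (1). We make three assumptions.

- **A1.** The demands are independent.
- **A2.** Every available path has at most $d$ links. We write $D=d+1$.
- **A3.** Always $b_i\le\hat c_i$, where $\hat c_i$ is the smallest capacity of a link on any available path of user $i$.

Some form of A3 is necessary. A user with demand $n$ and $n$ parallel unit links obtains only $W$ from $W$ paths.

We compare three expected throughputs.

- $opt_M$ is the expected optimal value of (1).
- $opt_S$ is the expected optimal value of (1) when each user may use one path, chosen after $b$ is seen. Clearly $opt_S\le opt_M$.
- $opt_F(W)$ is the largest expected optimal value of (1) when each user is restricted to at most $W$ paths, chosen before $b$ is seen.

## III. Convex Relaxation

The relaxation of [1] replaces the number of paths by a weighted $l^1$ norm. We apply the same device to an envelope that holds for all demands at once:

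$$\begin{aligned}\max\quad&\mathbb E\|x(b)\|_1\\ \text{s.t.}\quad&x\text{ is a policy},\\&x^i(b)\le b_iz^i,\quad\forall i,\ \forall b,\\&z\ge0,\quad\|z^i\|_1\le H,\quad\forall i.\end{aligned}\tag{2}$$

Here $z$ does not depend on $b$. A policy that is feasible for (2) with some $z$ is called *$H$-dominated*. Let $opt_C(H)$ be the optimal value. Taking $z$ to be the indicator of the installed paths gives $opt_F(W)\le opt_C(W)$. Sampling gives a converse.

**Lemma 1:** Assume A2 and A3. Let $(x,z)$ be feasible for (2), let $0<\varepsilon\le1/2$, and let $W\ge DH/\varepsilon^2$. Each user makes $W$ independent draws. A draw returns path $k$ with probability $z^i_k/H$, and nothing with the remaining probability. Then the drawn paths support expected throughput at least $(1-2\varepsilon)\mathbb E\|x\|_1$.

*Proof:* Fix $b$. Give each draw of path $k$ the rate $x^i_kH/(z^i_kW)$, which is at most $b_iH/W$.

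Consider a link or user $v$ with bound $b_v>0$, where $b_v=c_l$ for link $l$. Let $e_v\le b_v$ be its load under $x$. Its new load is a sum of independent terms with total mean $e_v$. By A3 each term is at most $b_vH/W$, so the variance is at most $e_vb_vH/W$.

Since $(u-a)_+\le u^2/(4a)$ for $a>0$, the expected excess over $(1+\varepsilon)b_v$ is at most $e_vH/(4\varepsilon W)$. As $\sum_ve_v\le D\|x\|_1$, these excesses total at most $\varepsilon\|x\|_1$. Remove them and divide all rates by $1+\varepsilon$. ∎

## IV. Throughput Guarantees

### A. Reduction to a Single Scale

For $0<\varepsilon\le1/20$ and $0<c_0\le1/2$, define

$$\ell=\log\frac1{c_0}+C_1\log\frac D\varepsilon,\qquad\Theta=\Big(\frac{D\ell}\varepsilon\Big)^{C_0},\qquad H=e^{3D\ell}.\tag{3}$$

Here $C_0$ is a sufficiently large absolute constant, and $C_1$ is large enough in terms of $C_0$ that $\Theta\le e^\ell$. It is important that $\Theta$ is only polylogarithmic in $1/c_0$.

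**Proposition 2:** Assume A1 and A2, and let all demands lie in $[0,1]$. Suppose each link is either *hard*, with capacity at least $c_0$, or *soft*, with no capacity constraint. Let $x^*$ be a policy, and let $t_l$ be its mean load on soft link $l$. Then there is an $H$-dominated policy $y$ such that

$$\mathbb E\|y\|_1\ge(1-10\varepsilon)\,\mathbb E\|x^*\|_1$$

and the load of $y$ on every soft link $l$ is always at most $t_l+\Theta$.

We prove this in Section IV-B. First we derive the main guarantee from it.

**Theorem 3:** There is an absolute constant $C$ such that the following hold under A1–A3, for every $0<\varepsilon\le1/2$.

(a) If $W\ge(d/\varepsilon)^{Cd/\varepsilon}$, then $opt_F(W)\ge(1/2-\varepsilon)\,opt_M$.

(b) If every demand is at most $\Gamma\min_lc_l$, where $\Gamma\ge1$, and $W\ge(d\Gamma/\varepsilon)^{Cd}$, then $opt_F(W)\ge(1-\varepsilon)\,opt_M$.

*Proof:* We take $\varepsilon\le1/20$ and lose $O(\varepsilon)$. Replacing $\varepsilon$ by $\varepsilon/20$ at the end gives the statement. Let $x^*$ be an optimal multipath policy.

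For (b), measure rates in units of $\Gamma\min_lc_l$, declare all links hard, and take $c_0=1/(2\Gamma)$. Then $H=(d\Gamma/\varepsilon)^{O(d)}$, and Proposition 2 and Lemma 1 give the claim.

For (a), we separate scales by deleting a periodic set of bands, as is done for weights in [16]. Put

$$r=\lceil1/\varepsilon\rceil,\qquad B=(D/\varepsilon)^{C_2},\qquad c_0=B^{-r}.$$

Then $\ell\le(2C_2+C_1)(D/\varepsilon)^2$. Hence $\Theta\le\varepsilon B$ if the absolute constant $C_2$ is large enough. Also $H=(d/\varepsilon)^{O(d/\varepsilon)}$.

For an offset $a\in\{0,\dots,r-1\}$, let $\sigma_j=B^{a+jr}$ for $j\in\mathbb Z$. Discard the users with $\hat c_i\in[\sigma_j,B\sigma_j)$ for some $j$. Each user is discarded for exactly one offset, so some offset loses at most $\varepsilon\,opt_M$. Fix that offset.

Class $j$ consists of the users with $\hat c_i\in[B\sigma_{j-1},\sigma_j)$ and the links with $c_l\in[B\sigma_{j-1},B\sigma_j)$. Users of class $j$ only use links of class at least $j$.

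Apply Proposition 2 to the users of class $j$, in units of $\sigma_j$. Links of class $j$ are hard, and links of higher classes are soft. The reference policy is the conditional expectation of these users' rates under $x^*$, given their demands. Let $t_{l,j}$ be its mean load on link $l$, in the original units. Then $\sum_jt_{l,j}\le c_l$.

Run the resulting policies simultaneously. A link $l$ of class $j$ carries at most

$$c_l+\sum_{j'<j}(t_{l,j'}+\Theta\sigma_{j'})\le2c_l+2\Theta\sigma_{j-1}\le(2+2\varepsilon)c_l .$$

Dividing all rates by $2+2\varepsilon$ gives an $H$-dominated policy. Therefore

$$opt_C(H)\ge\frac{(1-\varepsilon)(1-10\varepsilon)}{2+2\varepsilon}\,opt_M,$$

and Lemma 1 finishes the proof. ∎

### B. Proof of Proposition 2

The proof has three steps.

1) We regularize the policy. At the same time we divide each path into clusters, grouping together the resources that are often used together.
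2) We show that the cluster loads satisfy a concentration inequality that does not depend on the size of the network.
3) We replace the rate of each path by its mean times one bounded factor per cluster.

Decorrelating a solution and then recombining its marginals is the strategy of [7], [9] for matchings. The random static prices are adapted from [1], where they serve to select a vertex.

Delete the users whose demand is almost surely zero. Replace each hard link of capacity $c_l>1$ by $\lceil c_l\rceil$ equal parallel links, duplicating paths and splitting $x^*$ evenly. A dominated policy in the new network gives one in the old network, by adding the entries of $z$ over the copies. So we may assume that all hard capacities lie in $[c_0,1]$.

***Step 1: Regularization.*** Give each user an independent static price $\tau_i$. It is uniform on $[0,2]$ with probability $\varepsilon$, and uniform on $[0,2\varepsilon]$ otherwise. Its mean is at most $2\varepsilon$, and its density is at least $\varepsilon/2$ on $[0,2]$. Put

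$$\sigma(\tau)=\min\{1,2-\tau\},\qquad\tilde b_i=\sigma(\tau_i)^2b_i.$$

We allow policies to depend on $(b,\tau)$, and we require them to respect the smaller demands $\tilde b_i$. Averaging over $\tau$ at the end gives an ordinary policy.

The *resources* of a path are its user and its hard links. A *cluster* is a nonempty set of resources of one path. For a cluster $C$, let $b_C=\tilde b_i$ if $C$ contains user $i$, and $b_C=1$ if it contains no user. Define

$$\beta_C=\mathbb Eb_C,\qquad\rho_C=\frac{b_C}{\beta_C},\qquad\eta_C=\begin{cases}e^{-\ell}&\text{if }|C|=1,\\e^{-4D\ell}&\text{otherwise,}\end{cases}\qquad q_C=\eta_Cb_C.$$

We write $\beta_i$ and $\rho_i$ when $C=\{i\}$.

A *grouped path* $\pi$ is an available path together with a partition of its resources into clusters. We also write $\pi$ for the set of these clusters. We now assign rates $x_\pi\ge0$ to grouped paths. Let $s_i$ be the total rate of user $i$, and put

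$$Y_C=\sum_{\pi\ni C}x_\pi,\qquad m_C=\mathbb EY_C,\qquad\mu_\pi=\mathbb Ex_\pi,\qquad\mu(T)=\sum_{\pi\supseteq T}\mu_\pi,$$

where $T$ is a set of clusters. Write $\|\mu\|=\sum_\pi\mu_\pi$.

With $\delta=\varepsilon/(4D\ell)$ and $\theta=1/(5D\ell)$, we maximize

$$\mathbb E\Big[\sum_i(1-\tau_i)s_i-\delta\sum_is_i^2-\delta\theta\sum_C\phi_C(Y_C)\Big]-\delta\sum_Cg_C(m_C),\tag{4}$$

where

$$\phi_C(Y)=\int_0^Y\log\Big(1+\frac u{q_C}\Big)du,\qquad g_C(m)=\int_0^m\log\frac{\Theta}{u/\beta_C+\eta_C}\,du.$$

The constraints are the hard capacities, the demands $\tilde b_i$, and mean load at most $t_l+1$ on every soft link $l$. If $q_C=0$, then $Y_C=0$ and the term $\phi_C$ is omitted.

Since $Y_C\le b_C$, we have $0\le\theta\phi_C'\le1$ on the feasible range. The functions $g_C$ are concave and strictly increasing there, and $g_C'\le2\ell$ for singletons.

The feasible set is weakly compact in $L^2$. The expectation in (4) is a continuous concave functional, and the last term is weakly continuous. Hence a maximizer exists, and we fix one. Call $\pi$ *used* if $\mu_\pi>0$, and call $C$ used if $m_C>0$. Put $\xi_C=m_C/\beta_C+\eta_C$, so that $\xi_C\le2$ and $g_C'(m_C)=\log(\Theta/\xi_C)$.

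**Lemma 4:** We have $\|\mu\|\ge(1-3\varepsilon)\mathbb E\|x^*\|_1$. For every used $\pi$ and every $T\subseteq\pi$ with $|T|\ge2$,

$$\prod_{C\in\pi}\frac\Theta{\xi_C}\le H,\qquad\mu(T)\le e^2\,\Theta^{1-|T|}\prod_{C\in T}\xi_C\beta_C.\tag{5}$$

*Proof:* Take $x^*$, switch off the users with $\tau_i\ge1$, and partition every path into singletons. This is feasible. The static prices and the switching off cost at most $2\varepsilon\mathbb E\|x^*\|_1$. The penalties cost at most $\delta(1+D+2D\ell)\le\varepsilon$ per unit of rate. Since (4) is at most $\|\mu\|$, the first claim follows.

Regrouping changes no path rate, so it preserves feasibility. Move a vanishing fraction of $x_\pi$ to the partition into singletons. Optimality gives

$$\sum_{C\in\pi}\log(\Theta/\xi_C)\le D(2\ell+1)\le3D\ell,$$

which is the first inequality in (5).

For the second, merge the clusters of $T$ into their union $U$ in every grouped path that contains $T$. The terms $\theta\phi_C$ increase by at most $\mu(T)$ in expectation. The term $g_U$ increases by at most

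$$\int_0^{\mu(T)}\log\frac{\Theta\beta_U}u\,du=\mu(T)\Big(1+\log\frac{\Theta\beta_U}{\mu(T)}\Big).$$

By concavity, each $g_C$ with $C\in T$ decreases by at least $\mu(T)\log(\Theta/\xi_C)$. The net change of the penalty is nonnegative, and $\beta_U=\prod_{C\in T}\beta_C$. Rearranging gives the claim. ∎

From now on, only used clusters and used grouped paths are considered. Call $C$ *heavy* if $m_C\ge\eta_C\beta_C$, and *light* otherwise. Define

$$A_C=\begin{cases}Y_C+q_C&\text{if }C\text{ is heavy},\\q_C&\text{if }C\text{ is light},\end{cases}\qquad\alpha_C=\mathbb EA_C,\qquad a_C=\frac{A_C}{\alpha_C}.$$

In both cases $m_C\le\alpha_C$ and $\xi_C\beta_C/2\le\alpha_C\le\xi_C\beta_C$. For heavy clusters, $\alpha_C\le2m_C$.

For a set $T$ of clusters, let $a_T,\alpha_T,\rho_T$ denote the products over $T$. Put $\kappa=30/\Theta$. We have $a_C\le4\rho_C/\xi_C\le\Theta\rho_C/\xi_C$, and every factor $\Theta/\xi_C$ is at least one. So (5) gives, for every nonempty subset $T$ of a used grouped path,

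$$a_T\le H\rho_T,\qquad\mu(T)\le\kappa^{|T|-1}\alpha_T.\tag{6}$$

Here $\rho_T=\rho_i$ if a cluster of $T$ contains user $i$, and $\rho_T=1$ otherwise.

Inequality (5) also gives $\xi_C\ge\Theta/H$. Hence every cluster with $|C|\ge2$ satisfies

$$\eta_C\beta_C\le m_C/\Theta,\tag{7}$$

and in particular is heavy. Since $\sum_{C\ni i}m_C\le\beta_i$, every user $i$ satisfies

$$\sum_{C\ni i}\eta_C\le2,\qquad\sum_{C\ni i}\alpha_C\le3\beta_i.\tag{8}$$

***Step 2: Concentration.*** Let $X=(\sqrt{A_C})_C$.

**Lemma 5:** There is $\varrho=O((D\ell/\varepsilon)^3)$ with the following property. If $F$ is $1$-Lipschitz in the Euclidean norm, then

$$\Pr\big[\,|F(X)-\mathbb EF(X)|>\varrho\,\big]\le H^{-3}.$$

The same bound holds conditionally on any values of $(b_i,\tau_i)$ for at most two users, with $\mathbb EF(X)$ still denoting the unconditional mean.

*Proof:* Replace each $g_C$ in (4) by its tangent at the fixed value $m_C$. The tangent lies above $g_C$, so our maximizer also maximizes the resulting concave problem. The zero policy satisfies the soft-link constraints strictly, so these constraints have nonnegative Lagrange multipliers.

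It follows that, for almost every $(b,\tau)$, the rates maximize the bracket in (4) minus a fixed linear function with positive coefficients. The only constraints left are the hard capacities and the demands. By strict convexity of $\phi_C$, this problem determines $Y$ uniquely. We use it to define $Y$ for all $(b,\tau)$.

A user with $\tau_i\ge1$ sends nothing. So $Y$ does not change if we solve the problem with $b$ in place of $\tilde b$, and with the corresponding numbers $q_C^\circ$ in place of $q_C$. For fixed $b$, the feasible set is then the same for all $\tau$.

Add the first-order optimality conditions at $\tau$ and at $\tau'$:

$$\delta\theta\sum_C(Y_C-Y_C')\log\frac{Y_C+q_C^\circ}{Y_C'+q_C^\circ}\le-\langle\tau-\tau',s-s'\rangle-2\delta\|s-s'\|_2^2\le\frac{\|\tau-\tau'\|_2^2}{8\delta}.$$

Since $(u-v)\log(u/v)\ge4(\sqrt u-\sqrt v)^2$, the vector $(\sqrt{Y_C+q_C^\circ})_C$ is Lipschitz in $\tau$ with constant $1/(\delta\sqrt{32\theta})$.

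The entry $X_C$ is $\sqrt{Y_C+q_C^\circ}$ or $\sqrt{q_C^\circ}$, multiplied by $\sigma(\tau_i)$ if $C$ contains user $i$. This factor varies only where $Y_C=0$, and $\sum_{C\ni i}q_C^\circ\le2$ by (8). It therefore adds at most $\sqrt2$ to the Lipschitz constant. Thus $X$ is $\Lambda$-Lipschitz in $\tau$, where

$$\Lambda=\frac1{\delta\sqrt\theta}=O\big((D\ell)^{3/2}/\varepsilon\big).$$

Moreover, $X$ does not depend on $b_i$ when $\tau_i=2$.

Let $f$ be a locally Lipschitz function of $X$. Write $\mathbb E_i$ and $\operatorname{Var}_i$ for the mean and variance over $(b_i,\tau_i)$ alone. Then

$$\operatorname{Var}_if\le\mathbb E_i\big(f-f|_{\tau_i=2}\big)^2\le2\,\mathbb E_{b_i}\int_0^2(\partial_{\tau_i}f)^2d\tau_i\le\frac4\varepsilon\mathbb E_i(\partial_{\tau_i}f)^2.$$

The Efron–Stein inequality $\operatorname{Var}f\le\sum_i\mathbb E\operatorname{Var}_if$ gives $\operatorname{Var}f\le(4/\varepsilon)\mathbb E\|\nabla_\tau f\|_2^2$.

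We pass to exponential tails by the standard iteration [17]. Applying the last inequality to $e^{\lambda F(X)/2}$ gives

$$(1-\lambda^2\Lambda^2/\varepsilon)\,\mathbb Ee^{\lambda F}\le(\mathbb Ee^{\lambda F/2})^2.$$

Iterating from $\lambda=\sqrt\varepsilon/(2\Lambda)$ yields

$$\mathbb Ee^{\lambda(F-\mathbb EF)}\le\prod_{j\ge0}(1-4^{-j-1})^{-2^j}\le2.$$

The same holds for $-F$. Hence deviations larger than $\lambda^{-1}\log(4H^3)$ have probability at most $H^{-3}$.

Finally, changing one pair $(b_i,\tau_i)$ moves $X$ by at most $4\Lambda$, as one sees by passing through $\tau_i=2$. Resampling the conditioned users shows that $\varrho=8\Lambda+\lambda^{-1}\log(4H^3)$ works. ∎

Put $\gamma=\varepsilon^2/(24D^2)$. For large $C_0$, the definitions in (3) ensure

$$7\sqrt{\kappa D}\,\varrho\le\gamma,\qquad3\kappa\le1,\qquad\frac{2^{D+2}}H\le\gamma,\qquad\frac{2D}\Theta\le\varepsilon.\tag{9}$$

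The next lemma extends concentration to polynomials in the $a_C$. Its induction over partial derivatives follows the idea of Kim and Vu [18].

**Lemma 6:** Let $\nu_T\ge0$ be weights on subsets $T$ of used grouped paths, and put $\nu(V)=\sum_{T\supseteq V}\nu_T$. Let $M>0$, and suppose that

- $\mathbb Ea_V\le2$ whenever $V\subseteq T$ and $\nu_T>0$;
- $\nu(V)\le M_V:=M\kappa^{|V|}\alpha_V$ for every $V$, including $V=\emptyset$.

Let $Z=\sum_T\nu_Ta_T$. Let $h=a_{T_0}$, where $T_0$ is a subset of a used grouped path and $\mathbb Eh\le2$. Then

$$\mathbb E\big[h\,|Z-\mathbb EZ|\big]\le6\gamma M.$$

*Proof:* For each $V$, let $F_V$ be the optimal value of

$$\begin{aligned}\max\quad&\sum_{T\supseteq V}y_T\\ \text{s.t.}\quad&0\le y_T\le\nu_Ta_{T\setminus V},\qquad\sum_Ty_T\le4M_V,\\&\sum_{T\ni C}y_T\le3\kappa M_VA_C,\quad\forall C\notin V.\end{aligned}\tag{10}$$

We first show that $F_V$ is Lipschitz in $X$. Let $y$ be optimal for $A$, and put $e_C=\sum_{T\ni C}y_T$ for $C\notin V$. Multiplying each nonzero $y_T$ by $\prod_{C\in T\setminus V}\min\{1,A_C'/A_C\}$ gives a feasible solution for $A'$. Omitting terms with $e_C=0$, the loss is at most

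$$\sum_Ce_C\frac{2|X_C-X_C'|}{X_C}\le2\Big(\sum_C\frac{e_C^2}{A_C}\Big)^{1/2}\|X-X'\|_2\le7\sqrt{\kappa D}\,M_V\|X-X'\|_2,$$

because $e_C/A_C\le3\kappa M_V$ and $\sum_Ce_C\le4DM_V$.

By Lemma 5 and (9), $|F_V-\mathbb EF_V|>\gamma M_V$ has probability at most $H^{-3}$, even after conditioning on two users. Also $\mathbb EF_V\le2\nu(V)\le2M_V$. Call $V$ *high* if $F_V>3M_V$. This event then has conditional probability at most $H^{-3}$.

For $T\supseteq V$, set $y_T^V=\nu_Ta_{T\setminus V}$ if no set between $V$ and $T$ (inclusive) is high, and $y^V_T=0$ otherwise. We claim that $y^V$ is feasible for (10) and has sum at most $3M_V$.

We use downward induction on $V$. If $V$ is high, there is nothing to prove. Otherwise, for $C\notin V$,

$$\sum_{T\ni C}y_T^V\le a_C\sum_Ty_T^{V\cup\{C\}}\le3a_CM_{V\cup\{C\}}=3\kappa M_VA_C.$$

If the sum of $y^V$ exceeded $3M_V$, a suitable multiple of $y^V$ would show that $V$ is high. This proves the claim.

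Taking $V=\emptyset$ gives

$$0\le Z-F_\emptyset\le\Delta:=\sum_T\nu_Ta_T\,\mathbf 1[\text{some }V\subseteq T\text{ is high}].$$

Use (6), and condition on the users in $T_0$ and $T$:

$$\mathbb E[h\Delta]\le2^DH^{-1}\sum_T\nu_T\,\mathbb E[\rho_{T_0}\rho_T].$$

The expectation on the right is $1$ unless $T_0$ and $T$ contain the same user $i$. For those sets $T$, (8) gives

$$\sum_T\nu_T\rho_T\le\rho_iM\kappa\sum_{C\ni i}\alpha_C\le3\kappa M\tilde b_i\le M.$$

Therefore $\mathbb E[h\Delta]\le2^{D+1}M/H\le\gamma M$. The case $T_0=\emptyset$ gives $\mathbb E\Delta\le\gamma M$. Since $0\le F_\emptyset\le4M$, we also have

$$\mathbb E\big[h|F_\emptyset-\mathbb EF_\emptyset|\big]\le2\gamma M+4MH^{-2}\le3\gamma M.$$

The lemma follows from $|Z-\mathbb EZ|\le\Delta+|F_\emptyset-\mathbb EF_\emptyset|+\mathbb E\Delta$. ∎

***Step 3: The product policy.*** Call a set $T$ of clusters *bad* if $|\mathbb Ea_T-1|>|T|\varepsilon/D$. Call a used $\pi$ *good* if none of its subsets is bad. We first show that

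$$\sum_{\pi\text{ not good}}\mu_\pi\le\varepsilon\|\mu\|.\tag{11}$$

For each $\pi$ that is not good, choose a minimal bad subset $T(\pi)$. A set of light clusters has $a_T=\rho_T$, whose mean is $1$. So $T(\pi)$ contains a heavy cluster, and we choose one, $C(\pi)$. By minimality,

$$\big|\mathbb Ea_{T(\pi)}-\mathbb Ea_{T(\pi)\setminus\{C(\pi)\}}\big|>\varepsilon/D.$$

Fix a heavy cluster $C$ and a sign for this difference. For each $\pi$ with $C(\pi)=C$ and that sign, put weight $\mu_\pi$ on $T(\pi)\setminus\{C\}$. By minimality and (6), the resulting weights $\nu$ satisfy Lemma 6 with $M=\alpha_C$. Taking $h=a_C$ gives

$$\frac\varepsilon D\,\nu(\emptyset)\le\big|\mathbb E[a_CZ]-\mathbb EZ\big|\le6\gamma\alpha_C.$$

Sum over both signs and all heavy clusters. Since $\sum_{C\text{ heavy}}\alpha_C\le2D\|\mu\|$, we obtain (11).

For each cluster $C$ and each soft link $l$, define

$$Z_C=\sum_{\text{good }\pi\ni C}\mu_\pi a_{\pi\setminus\{C\}},\qquad Z_l=\sum_{\text{good }\pi\text{ through }l}\mu_\pi a_\pi.$$

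By (6), Lemma 6 applies to $Z_C$ with $M=\alpha_C$, and to $Z_l$ with $M=t_l+1/\kappa$. In both cases $\mathbb EZ\le(1+\varepsilon)M$. Say that $C$ or $l$ *overflows* if the corresponding $Z$ exceeds $(1+2\varepsilon)M$.

For good $\pi$, set $y_\pi=\mu_\pi a_\pi$ if none of its clusters or soft links overflows. In all other cases set $y_\pi=0$. Lemma 6 with $h=a_\pi$ and Markov's inequality show that each of the at most $D$ possible overflows reduces $\mathbb Ey_\pi$ by at most $6\gamma\mu_\pi/\varepsilon$. Hence $\mathbb Ey_\pi\ge(1-2\varepsilon)\mu_\pi$ for good $\pi$. By construction,

$$\sum_{\pi\ni C}y_\pi\le(1+2\varepsilon)A_C,\qquad\sum_{\pi\text{ through }l}y_\pi\le(1+2\varepsilon)(t_l+\Theta).$$

Next, multiply each nonzero $y_\pi$ by $Y_C/A_C$ for every $C\in\pi$ with $|C|\ge2$. By (7) and (9), the expected loss is at most

$$(1+2\varepsilon)\sum_{|C|\ge2}\eta_C\beta_C\le\frac{2D\|\mu\|}\Theta\le\varepsilon\|\mu\|.$$

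The load on a resource $v$ is now at most $(1+2\varepsilon)(\sum_{C\ni v}Y_C+q_{\{v\}})$. Since $e^{-\ell}\le\varepsilon c_0$, this is at most $(1+2\varepsilon)(1+\varepsilon)$ times its capacity or demand. Divide all rates by that factor.

The resulting policy is feasible and meets the bounds on the soft links. By (11) and Lemma 4, its expected throughput is at least

$$(1-7\varepsilon)\|\mu\|\ge(1-10\varepsilon)\mathbb E\|x^*\|_1.$$

Finally, (6) gives $y_\pi\le H\mu_\pi b_i/\beta_i$ for every grouped path $\pi$ of user $i$. Let $z^i_k$ be the sum of $H\mu_\pi/\beta_i$ over all groupings of path $k$. Then $\|z^i\|_1\le H$, so the policy is $H$-dominated. This proves Proposition 2. ∎

## V. Price-Based Path Selection

Clusters are needed only in the analysis. The paths can be found by solving (2) directly. For fixed $z$ and $b$, linear programming duality gives the best throughput as

$$V(z,b)=\min_{p,u\ge0}\Big\{c^Tp+b^Tu+\sum_{i,k}b_iz_k^i\Big(1-u_i-\sum_lR^i_{lk}p_l\Big)_+\Big\}.\tag{12}$$

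Thus (2) maximizes the concave function $\mathbb EV(z,b)$. Entries of $z$ above $1$ have no effect, so we restrict $z^i$ to $Q^i=\{z^i:0\le z^i\le1,\ \|z^i\|_1\le H\}$.

**Algorithm 1 (Path Selection from Prices):** Start from $z=0$, and let $\alpha=1/(\|c\|_\infty\sqrt T)$.

- In each iteration $t=1,\dots,T$:
  1) Draw a fresh demand vector $b$, and compute optimal prices $(p,u)$ in (12).
  2) Each user $i$ adds $\alpha b_i(1-u_i-\sum_lR^i_{lk}p_l)_+$ to each $z^i_k$.
  3) Each user $i$ projects $z^i$ onto $Q^i$.
- Let $\bar z$ be the average of the $T$ vectors at which prices were computed. Each user draws $W$ paths from $\bar z^i$ as in Lemma 1.

Once the prices are known, a user's update involves only the links on its own paths.

**Theorem 7:** Assume A2 and A3, and let $0<\varepsilon\le1/2$ and $W\ge DH/\varepsilon^2$. The paths chosen by Algorithm 1 support expected throughput at least

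$$(1-2\varepsilon)\Big(opt_C(H)-\frac{K\|c\|_\infty}{\sqrt T}\Big).$$

*Proof:* By (12), the update direction $g$ is a supergradient of $V(\cdot,b)$, and $\|g\|_2^2\le K\|c\|_\infty^2$. Let $z^*$ be optimal for (2). Projection does not increase distances, so

$$\|z^{(t+1)}-z^*\|_2^2\le\|z^{(t)}-z^*\|_2^2-2\alpha\big(V(z^*,b)-V(z^{(t)},b)\big)+\alpha^2K\|c\|_\infty^2.$$

Sum over $t$ and take expectations. Since $\|z^*\|_2^2\le K$, concavity gives $\mathbb EV(\bar z,b)\ge opt_C(H)-K\|c\|_\infty/\sqrt T$. Now apply Lemma 1. ∎

The proof of Theorem 3 bounds $opt_C(H)$ from below. So, under A1–A3, the algorithm attains both guarantees of that theorem up to the additive term above.

## VI. Networks That Lose Half of the Throughput

The factor $2$ in Section IV-A arose because a link had to make room both for users of its own scale and for the average traffic of much smaller users. We now show that this loss is real. Symbols introduced in this section are local to it.

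**Theorem 8:** For every integer $t\ge10$, there are arbitrarily large networks satisfying A1–A3 with $d=t^3+2$ such that

$$opt_F(W)\le\Big(\frac12+\frac5t\Big)opt_S\qquad\text{for all }W\le(N+L)^{1/(7t^5)}.$$

In these networks every demand is constant or on/off, and the largest demand is at most $N$ times the smallest capacity.

The network has a few large on/off users and many small users, and the two groups can each carry about the same throughput. In a typical realization, almost all small users can avoid the active large users. However, the paths that do so depend on the realization, and any particular path is useful with exponentially small probability.

Indexing links by vectors with nearly cancelling sums resembles the Ruzsa–Szemerédi constructions of [14], [15]. The additional ingredient is the following pair of distributions, which lets independent demands produce the obstruction.

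### A. Two Distributions with the Same Marginals

Fix a large integer $n$. Put $\theta=2^{-(n+1)}$ and $\lambda_k=(-1/2)^k$. Consider the following triples.

| Type | Triple | Weight | Sum of entries |
|---|---|---|---|
| $0$ | $(1,0,0)$ | $\theta$ | $1$ |
| $k=1,\dots,n$ | $(\lambda_{k-1},\lambda_k,\lambda_k)$ | $2^{k-1}\theta$ | $0$ |
| $n+1$ | $(\lambda_n,0,0)$ | $2^n\theta$ | $\lambda_n$ |

The weights add up to one. The distribution $P_0$ selects each even type with probability equal to its weight, and selects $(0,0,0)$ otherwise. It then applies a uniformly random cyclic shift. The distribution $P_1$ is defined in the same way from the odd types.

The value $\lambda_k$ occurs only in types $k$ and $k+1$. In each of them its weight times its multiplicity is $2^k\theta$. Hence, under both $P_0$ and $P_1$, each of the three entries has the same law $\nu$:

$$\nu(\lambda_k)=2^k\theta/3,\quad k=0,\dots,n,$$

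with the remaining mass at zero. The second moment of $\nu$ is at most $2\theta/3$. The entropy of each of $P_0,P_1$ is at most $2\log2+1/e+\log3<3$.

### B. The Network

Put

$$q=1/t,\qquad h=t^2,\qquad s=t^3,\qquad m=s/\theta.$$

Let $M$ be the smallest multiple of $h/\theta$ that is at least $t\,h^se^{3tm}$, and let $G=M\theta/h$.

For $g\in\{0,1\}^m$, draw $m$ independent triples, the $j$th from $P_{g_j}$. Read them as three vectors $F=(f_1,f_2,f_3)$ in $\mathbb R^m$. We call $F$ a *template*, and write $P_g$ for its law. Whatever $g$ is, each of $f_1,f_2,f_3$ has the product law $\nu^m$.

Let $Q(F)$ be the set of coordinates where the three entries sum to $1$. Then

$$f_1+f_2+f_3=\mathbf 1_{Q(F)}+r,\qquad\|r\|_2^2\le m4^{-n}=\frac{4s^2}m.\tag{13}$$

Under $P_g$, coordinate $j$ belongs to $Q(F)$ with probability $\theta$ if $g_j=0$, and never if $g_j=1$.

The network has the following parts.

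- *Large users.* For $j=1,\dots,m$, large user $j$ has demand $Gg_j$, where the $g_j$ are independent Bernoulli variables with mean $q$. It has one path, consisting of $h$ links of capacity $G$. These $m$ paths are disjoint.
- *Small users and links.* For every vector $f$ with $M\nu^m(f)\ge1$, there are $\lfloor M\nu^m(f)\rfloor$ small users with label $f$ and constant demand $1$. There are also two links $(f,2)$ and $(f,3)$ with label $f$, each of capacity $M\nu^m(f)$.
- *Paths of small users.* A template is *admissible* if all three of its vectors occur as labels and $(1-2q)s\le|Q(F)|\le s$. For each admissible $F$, a small user with label $f_1$ may use links $(f_2,2)$ and $(f_3,3)$ together with any one link of each large user in $Q(F)$.

Small users without any path are deleted. Assumptions A1–A3 hold with $d=s+2$.

### C. Proof of Theorem 8

*Paths chosen after the demands.* Given $g$, serve every active large user fully. This contributes $qmG=M$ in expectation.

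For each admissible template $F$ and each of its $h^{|Q(F)|}$ paths, assign

$$\big\lfloor MP_g(F)/h^{|Q(F)|}\big\rfloor$$

small users with label $f_1$ to that path, each at rate $1$. The three marginals of $P_g$ are $\nu^m$. So there are enough users to give each at most one path, and the labelled links are not overloaded. A link of an inactive large user carries at most $M\theta/h=G$ units of this traffic. A link of an active large user carries none.

We now count the small users that are served. By the entropy bound and Markov's inequality, $P_g(F)\ge e^{-3tm}$ with probability at least $1-q$. When $g$ is random, $|Q(F)|$ is binomial with mean $(1-q)s$ and variance at most $s$. By Chebyshev's inequality, it lies in $[(1-2q)s,s]$ with probability at least $1-1/(q^2s)=1-q$.

A template with both properties is admissible, because each of its vectors satisfies $M\nu^m(f)\ge MP_g(F)\ge1$. The number inside its floor is at least $t$, so rounding loses at most a fraction $q$. Therefore

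$$opt_S\ge M+(1-2q)(1-q)M\ge(2-3q)M.\tag{14}$$

*Paths chosen before the demands.* Fix any $W$ paths per user. For each $g$ we construct nonnegative prices on links and users. They will have the property that, for every installed path of a user with positive demand, the price of the user plus the prices of the links is at least $1$. The throughput is then at most the sum of all prices, weighted by capacities and demands.

Write $\bar g=g-q\mathbf 1$. Give each link of large user $j$ the price $g_j/h$. This covers every active large user, at expected cost $qmG=M$.

Give every small user and every link with label $f$ the price

$$p_f=\Big(q-\frac{\langle f,\bar g\rangle}h\Big)_+.$$

For $f$ drawn from $\nu^m$ independently of $g$,

$$\mathbb E\langle f,\bar g\rangle^2\le q\,\mathbb E\|f\|_2^2\le qs=h.$$

Hence these prices have expected cost at most $3M(q+h^{-1/2})=6qM$.

By (13), a path with template $F$ has total price, including that of its user, at least

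$$3q-\frac{\langle\mathbf 1_{Q(F)}+r,\bar g\rangle}h+\frac{\langle\mathbf 1_{Q(F)},g\rangle}h=3q+\frac{|Q(F)|}s-\frac{\langle r,\bar g\rangle}h\ge1+q-\frac{\langle r,\bar g\rangle}h.$$

For an installed path, $r$ does not depend on $g$. By Hoeffding's inequality and (13), the total price is below $1$ with probability at most

$$\exp\Big(-\frac{2q^2h^2m}{4s^2}\Big)=e^{-q^4m/2}.$$

Whenever this happens for an installed path, add $1$ to the price of its user. All paths are now covered. There are at most $M$ small users, so

$$opt_F(W)\le\big(1+6q+We^{-q^4m/2}\big)M.\tag{15}$$

*Comparison.* As $n\to\infty$, we have $N+L\le4M$ and $\log(4M)=(3t+o(1))m$. So for large $n$, the condition $W\le(N+L)^{1/(7t^5)}$ implies $We^{-q^4m/2}\le q$. By (14) and (15),

$$\frac{opt_F(W)}{opt_S}\le\frac{1+7q}{2-3q}\le\frac12+5q,$$

where the last step uses $q\le1/10$.

The count leading to (14) shows that $N\ge(1-3q)M\ge G$. Thus the networks are arbitrarily large. Since all capacities are at least $1$, the last claim of the theorem also follows. ∎

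*Remark 1:* The residual $r$ in (13) has vanishing Euclidean norm, but its $l^1$ norm does not vanish. A fixed path is limited by the first norm, while a path chosen after $g$ is known can exploit the second. Only $m=O(\log N)$ users are random.

Let $\Phi(d)$ be the supremum over $W$ of the infimum of $opt_F(W)/opt_M$ over all networks satisfying A1–A3 with $opt_M>0$. Theorems 3(a) and 8 give the threshold.

**Corollary 9:** For every $d\ge1$,

$$\frac12\le\Phi(d)\le\frac12+O(d^{-1/3}).$$

*Remark 2:* Increasing $n$ by one roughly squares $M$. So for fixed $t$ and every large $\Gamma$, one of these networks has all demands at most $\Gamma\min_lc_l$ and needs $\Gamma^{\Omega(1)}$ paths to exceed the ratio $1/2+5/t$. For fixed $d\ge20^3+2$ and $\varepsilon<1/4$, Theorem 3(b) is therefore optimal up to the constant in the exponent of $\Gamma$.

## VII. Conclusion

We studied path cardinality constraints when paths must be chosen before the traffic is known. With independent demands, paths of at most $d$ links and assumption A3, a number of paths depending only on $d$ and $\varepsilon$ secures $1/2-\varepsilon$ of the expected multipath throughput. No constant larger than $1/2$ holds for all $d$. Near-perfect pooling is possible with a number of paths polynomial in the ratio of the largest demand to the smallest capacity, and for large $d$ this dependence is necessary.

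Our bounds on $W$ are far above practical values, and our results concern throughput only. The exact value of $\Phi(d)$ for fixed $d$ and the case of general concave utilities are not settled here. The lower bound uses prescribed path lists, as the model of [1] allows, and we do not know whether it persists when every path of a graph is available.
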